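\documentclass[oneside,a4paper,12pt]{article}
\usepackage{amsmath,amssymb,natbib}
\numberwithin{equation}{section}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\proofof}[1]{\medskip\noindent\textbf{Proof of #1.}\ }
\newcommand{\eop}{\hfill$\square$}

\begin{document}
\title{An exact criterion for threshold financing and dividend strategies
in general diffusion models with regime switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a firm whose surplus follows a general diffusion with regime
switching. It pays dividends at a restricted rate and must raise costly capital
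to stay solvent. Threshold strategies are known to be optimal when every drift
is concave with slope at most the discount rate. We find the largest class of
regimes, among those containing the Brownian ones, for which this conclusion
holds. It is described by an explicit inequality between two averages of the
slope of the drift, checked in each regime separately. The inequality holds
below a critical switching rate, and this rate is infinite exactly under the
known hypotheses. Outside the class the optimal strategy can be arbitrarily
complicated. A smooth regime whose drift has slope at most the discount rate
has a threshold solution in isolation. If it violates the inequality, switching
can turn its dividend region into an affine copy of any closed set that is
bounded below and contains a half-line.
\end{abstract}

\section{Introduction}
A central question in dividend optimization is whether the best policy can be
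described by a single surplus level. For a Brownian surplus with a restricted
dividend rate, \citet{JS} and \citet{AT} show that it can. \citet{SLG} treat
general diffusions whose drift $\mu$ and discount rate $\delta$ satisfy
$\mu'\le\delta$, and \citet{Zhu} studies general diffusions with restricted
rates. \citet{GMRR} combine capital injections with a surplus-dependent bound
on the rate, for a concave drift with $\mu'<\delta$. \citet{GWWZ} show that a
single threshold can fail when the coefficients jump at a fixed surplus level.

A second line of work lets a Markov chain modulate the coefficients.
\citet{SC} and \citet{JP} obtain regime-dependent levels for the modulated
Brownian motion. Capital injections are included for Markov additive processes
by \citet{NPY}, \citet{MNPY} and, with a general modulator, by \citet{Noba}.
When ruin is possible, a negative drift can add a liquidation region
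\citep{JP,FSZ}. In all these models the dynamics do not depend on the surplus.

\citet{ZC} and \citet{ZY} allow dependence on both the surplus and the regime.
The latter paper is our starting point. With restricted dividend rates and
compulsory injections, it proves that a threshold strategy is optimal if in
every regime
\begin{equation}\label{ZY}
\mu \text{ is concave}\qquad\text{and}\qquad \mu'\le\delta .
\end{equation}
It also assumes $\mu(0)\ge0$ and a solvability condition for a differential
equation. Without switching, the concavity in \eqref{ZY} is not needed (see
Remark \ref{alone}). This leaves open whether a changing environment can
destroy the threshold form in this model and, if it can, when it does.

This paper answers both questions. The results are as follows.
\begin{enumerate}
\item We give an explicit condition on a single regime, Condition M. If all
regimes satisfy it, a threshold strategy is optimal for all transaction costs.
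If one regime violates it, this conclusion fails once the other regimes are
volatile enough, even if they are Brownian (Theorems \ref{suff} and \ref{nec}).
\item Condition M survives an increase in volatility and a decrease in the
switching rate, so each regime has a critical switching rate. For any
volatility, that rate is infinite if and only if \eqref{ZY} holds (Theorem
\ref{crit}). This is a converse to the theorem of \citet{ZY}.
\item For a smooth regime with $\mu'\le\delta$ that violates Condition M, not
even a finite number of dividend bands can be guaranteed. Up to an affine
change of variable, every closed set that is bounded below and contains a
half-line is its optimal dividend region in some environment (Theorem
\ref{wild}).
\end{enumerate}

We use the reduction to the first switching time introduced by \citet{JP} and
followed by \citet{ZY}. Condition M can be read as the monotonicity of an index
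in the sense of \citet{Whittle}. The link between monotone indices and
threshold policies for a single project is due to \citet{NM}. Our main point is
that one such index, computed for a linear terminal reward, governs all concave
terminal rewards, and therefore the coupled problem.

Section 2 sets up the model. Section 3 analyses the problem up to the first
switch and introduces Condition M. The main theorems are stated in Section 4,
and Section 5 concludes. The proofs are collected in the Appendix.

\section{Problem Formulation}
Let $W$ be a standard Brownian motion and $\xi$ an independent Markov chain on
a finite set $\mathcal S$, with intensity matrix $Q=(q_{ij})$ and
$q_i:=-q_{ii}>0$. We work with the usual augmentation of the filtration of
$(W,\xi)$.

A \emph{regime} is a quadruple $(\mu,\sigma,\delta,q)$. Here $\mu$ is
continuously differentiable on $[0,\infty)$ with bounded derivative, $\sigma$
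is positive, locally Lipschitz and of at most linear growth, and $\delta,q>0$.
It is \emph{Brownian} if $\mu$ and $\sigma$ are constant. State $i$ of the chain
carries a regime $(\mu_i,\sigma_i,\delta_i,q_i)$. Nothing is assumed about the
sign or the shape of the drifts.

Fix a maximal dividend rate $\bar l>0$. A strategy $\pi=(C,l)$ consists of
cumulative injections $C$, which are adapted, nondecreasing and c\`adl\`ag with
$C_{0-}=0$, and a progressively measurable dividend rate $l_t\in[0,\bar l]$. It
is \emph{admissible} for the initial state $(x,i)$ if
\begin{equation}\label{sde}
\mathrm dX_t=(\mu_{\xi_t}(X_t)-l_t)\dif t+\sigma_{\xi_t}(X_t)\dif W_t
+\mathrm dC_t,\qquad X_{0-}=x,\quad \xi_0=i,
\end{equation}
has a nonnegative solution. With $\Lambda_t=\int_0^t\delta_{\xi_s}\dif s$, the
return function and the value function are
\begin{equation}
R_\pi(x,i)=\E_{(x,i)}\Big[\alpha\int_0^\infty e^{-\Lambda_t}l_t\dif t
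-\beta\int_{[0,\infty)}e^{-\Lambda_t}\dif C_t\Big],\qquad
V(x,i)=\sup_\pi R_\pi(x,i).
\end{equation}
By \emph{costs} we mean a pair $0<\alpha<\beta$. In the notation of \citet{ZY},
$\alpha=1/(1+d)$ and $\beta=1/(1-c)$. Only the ratio $\alpha/\beta$ affects the
optimal strategies.

\begin{Definition}
For Borel sets $B=(B_i)_{i\in\mathcal S}$ in $[0,\infty)$, the strategy $\pi^B$
pays at rate $l_t=\bar l\,\one\{X_t\in B_{\xi_t}\}$ and injects capital only to
reflect the surplus at $0$. It is a \emph{threshold strategy} if
$B_i=[b_i,\infty)$ with $b_i\in[0,\infty]$ for all $i$. It is \emph{optimal} if
$R_{\pi^B}(x,i)=V(x,i)$ for all $(x,i)$.
\end{Definition}

Every $\pi^B$ is admissible. Between two switches, the scale function turns
\eqref{sde} into a driftless reflected equation with a locally Lipschitz
coefficient. This equation has a unique strong solution, and the linear growth
of the original coefficients rules out explosion.

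\section{An Auxiliary Optimization Problem}\label{sec3}
In this section we fix one regime and drop its index. Write
\[
a=\tfrac12\sigma^2,\quad \lambda=\delta+q,\quad k=\delta-\mu',\quad
\kappa=k+q,\quad H(x,p)=\mu(x)p+\bar l(\alpha-p)^+ ,
\]
and let $\|\cdot\|$ be the supremum norm. The function $k$ is the marginal cost
of holding surplus, and \eqref{ZY} says that $k$ is nonnegative and
nondecreasing. In this section $\alpha\ge0$ and $\beta>0$ are arbitrary.

Suppose that the firm injects capital only at $0$ and receives the reward
$f(X)$ at the first switch. The Hamilton--Jacobi--Bellman equation of this
problem is
\begin{equation}\label{aux}
aw''+H(x,w')-\lambda w+qf=0\quad\text{on }[0,\infty),\qquad w'(0)=\beta .
\end{equation}

\begin{Definition}
Let $\mathcal C$ be the class of bounded nondecreasing functions in
$C^1[0,\infty)$. Let $\mathcal D$ be the class of concave $f\in\mathcal C$ with
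$f'\le\beta$.
\end{Definition}

We have $H(x,p)-H(x,\tilde p)=m(p-\tilde p)$ for some
$m\in[\mu(x)-\bar l,\mu(x)]$. The following comparison result therefore applies
to differences of solutions of \eqref{aux}.

\begin{Lemma}\label{comp}
Let $m$ be a function of at most linear growth, and let $c\in\mathbb R$. If
$z\in C^2[x_0,\infty)$ is bounded above, $z'(x_0)\ge0$ and
$az''+mz'-\lambda z\ge-c$, then $z\le c/\lambda$.
\end{Lemma}

\begin{Lemma}\label{exist}
For $f\in\mathcal C$, equation \eqref{aux} has a unique bounded solution
$w=\mathcal Pf\in C^2[0,\infty)$, and $w'>0$. The solutions for
$(f_1,\alpha_1)$ and $(f_2,\alpha_2)$ satisfy
\begin{equation}\label{lip}
\lambda\|w_1-w_2\|\le q\|f_1-f_2\|+\bar l\,|\alpha_1-\alpha_2| .
\end{equation}
If $f_n\in\mathcal C$ converge uniformly and $\alpha_n$ converge, the solutions
converge in $C^2$ on compact sets to a bounded solution of the limiting
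equation.
\end{Lemma}

We now introduce the criterion. Let $\psi$ solve
\[
a\psi''+\mu\psi'=\lambda\psi,\qquad \psi(0)=1,\quad\psi'(0)=0 .
\]
Let $\varphi(x)=\E_x[e^{-\lambda T_0}]$, where $T_0$ is the hitting time of $0$
for the diffusion with drift $\mu-\bar l$ and volatility $\sigma$. It is
classical \citep[Chapter II]{BS} that $\varphi$ is a positive nonincreasing
solution of $a\varphi''+(\mu-\bar l)\varphi'=\lambda\varphi$. Define the weights
\begin{equation}
p_-(x)=\psi'(x)\exp\int_0^x\frac{\mu}{a},\qquad
p_+(x)=-\varphi'(x)\exp\int_0^x\frac{\mu-\bar l}{a},
\end{equation}
and put
\begin{align}
A_-(b)&=\frac\lambda q+\int_0^bp_-, &
K_-(b)&=\frac1{A_-(b)}\int_0^bk\,p_-,\\
A_+(b)&=\int_b^\infty p_+, &
K_+(b)&=\frac1{A_+(b)}\int_b^\infty k\,p_+ .
\end{align}

\medskip\noindent\textbf{Condition M}: $p_+$ is integrable, and
$K_-(b)\le K_+(b)$ for every $b\ge0$.
\medskip

The condition says that holding surplus is, on average, no more costly below
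any level than above it. The lower average includes an atom of mass $\lambda/q$
with cost zero. The condition involves only the regime and $\bar l$. It does not
involve the costs, the other regimes, or where the chain jumps to.

Set
\[
D_-=ap_-'-\mu p_-,\qquad D_+=(\mu-\bar l)p_+-ap_+' .
\]
These are positive multiples of $\psi''$ and $\varphi''$. Integral formulas for
such quantities are familiar; see \citet{Alv}.

\begin{Lemma}\label{weights}
(i) On $(0,\infty)$ we have $p_\pm>0$ and $p_-'>0>p_+'$. Moreover
$D_-'=\kappa p_-$, $D_+'=-\kappa p_+$, and
$D_-(x)=\lambda+\int_0^x\kappa p_-=(q+K_-(x))A_-(x)$.
(ii) If $p_+$ is integrable, then
$D_+(x)=\int_x^\infty\kappa p_+=(q+K_+(x))A_+(x)$.
(iii) If $\limsup_{x\to\infty}\mu'(x)<\lambda$, then $p_+$ is integrable.
\end{Lemma}

For $f\in\mathcal C$ write $g=f'$, $w=\mathcal Pf$, $u=w'$, $F=aw''$ and
\begin{equation}
N_-(x)=\lambda\beta+q\int_0^xg\,p_-,\qquad
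N_+(x)=q\int_x^\infty g\,p_+\in[0,\infty].
\end{equation}
The next two lemmas lead, respectively, to the sufficiency and the necessity of
Condition M.

\begin{Lemma}\label{conc}
Suppose that no pair $x\ge0$, $t>0$ satisfies
\begin{equation}\label{tang}
tD_-(x)\ge N_-(x)\qquad\text{and}\qquad tD_+(x)<N_+(x).
\end{equation}
Then $w$ is concave. So is the bounded solution of \eqref{aux} with $\sigma$
replaced by any volatility $\tilde\sigma\ge\sigma$ and $\bar l$ by any
$\tilde l\in(0,\bar l]$.
\end{Lemma}

\begin{Lemma}\label{thr}
Let $b>0$, and suppose that $u\ge\alpha$ on $[0,b]$ and $u\le\alpha$ on
$[b,\infty)$. Then, at the point $b$,
\[
\alpha D_--N_-=p_-F\le0,\qquad \alpha D_+-N_+\ge-p_+F\ge0 .
\]
\end{Lemma}

\begin{Theorem}\label{pres}
Under Condition M, $\mathcal P$ maps $\mathcal D$ into $\mathcal D$. This
remains true after the replacements described in Lemma \ref{conc}.
\end{Theorem}

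\section{The Optimality Results}\label{sec4}
We return to the full model and consider the system
\begin{equation}\label{sys}
a_iU_i''+H_i(x,U_i')-\delta_iU_i+\sum_jq_{ij}U_j=0,\qquad U_i'(0)=\beta,
\qquad i\in\mathcal S.
\end{equation}
Its $i$th equation is \eqref{aux} with $f=f_i:=q_i^{-1}\sum_{j\ne i}q_{ij}U_j$.

\begin{Lemma}\label{ver}
(i) For $\alpha\ge0$ and $\beta>0$, system \eqref{sys} has a unique bounded
$C^2$ solution $U$. Each $U_i'(x)$ is positive and continuous in $\alpha$.
(ii) If $U_i'\le\beta$ for all $i$, then $V(\cdot,i)=U_i$, and $\pi^B$ with
$B_i=\{U_i'\le\alpha\}$ is optimal.
(iii) If some $\pi^B$ is optimal, then for all $i$ we have $U_i'\le\beta$ and,
up to Lebesgue null sets,
$\{U_i'<\alpha\}\subset B_i\subset\{U_i'\le\alpha\}$.
\end{Lemma}

\begin{Theorem}\label{suff}
Suppose that every regime satisfies Condition M. Then, for all costs, each
$V(\cdot,i)$ is concave and twice continuously differentiable. The levels
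$b_i=\inf\{x:V'(x,i)\le\alpha\}$ lie in $(0,\infty)$, and the threshold
strategy with these levels is optimal.
\end{Theorem}

\begin{Theorem}\label{nec}
Suppose that regime $i$ violates Condition M. Replace $\sigma_j$ by
$\max(\sigma_j,n)$ for all $j\ne i$, and leave all other data unchanged. Then
for every sufficiently large $n$ there are costs for which no threshold
strategy is optimal.
\end{Theorem}

The other regimes in Theorem \ref{nec} are arbitrary, and may be Brownian.
Brownian regimes satisfy Condition M by Theorem \ref{crit}(i) below. The two
theorems therefore give the following characterization.

\begin{Corollary}
Fix $\bar l$, and consider a class of regimes that contains the Brownian ones.
A threshold strategy is optimal for all costs in all models built from this
class if and only if every member of the class satisfies Condition M.
\end{Corollary}

We next describe how the criterion depends on the parameters, and how it is
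related to \eqref{ZY}.

\begin{Theorem}\label{crit}
(i) Fix $\mu,\sigma,\delta$ and $\bar l$. Condition M holds for all $q>0$ if
and only if $\mu$ is concave and $\mu'\le\delta$.
(ii) Condition M is preserved when $\sigma$ is increased pointwise, when $q$ is
decreased, and when $\bar l$ is decreased. In particular there is
$q^*=q^*(\mu,\sigma,\delta,\bar l)\in[0,\infty]$ such that Condition M holds
for $q<q^*$ and fails for $q>q^*$.
\end{Theorem}

\begin{Remark}\rm
All three cases $q^*=\infty$, $0<q^*<\infty$ and $q^*=0$ occur with
$\mu'\le\delta$. The first is \eqref{ZY}. For the second, let $k\ge k_0>0$, and
let $\mu$ be concave on $[r,\infty)$ but not on $[0,\infty)$. Then Condition M
holds whenever
\[
q\int_0^r(k-k_0)\,p_-\le\lambda k_0 .
\]
Indeed, this gives $K_-(b)\le k_0\le K_+(b)$ for $b\le r$, and hence
$K_-(b)\le k(b)\le K_+(b)$ for $b>r$. The inequality holds for small $q$,
because $p_-$ stays bounded on $[0,r]$ as $q\downarrow0$. For fixed $q$ it also
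holds for every large constant $\sigma$, because $p_-\to0$ uniformly on $[0,r]$
as $\sigma\to\infty$. For the third case, let $k\ge0$ vanish for large $x$ but
not identically. Then $K_+(b)=0<K_-(b)$ for large $b$, whatever $\sigma$ and
$q$ are.
\end{Remark}

The last theorem shows what can happen above the critical rate.

\begin{Theorem}\label{wild}
Suppose that regime $i$ violates Condition M, that $\mu_i'\le\delta_i$, and
that $\mu_i$ and $\sigma_i$ are infinitely differentiable. Then there are costs
with the following property. Let $A\subset\mathbb R$ be any closed set that is
bounded below and contains a half-line. There are an image
$A'\subset(0,\infty)$ of $A$ under an increasing affine map and volatilities
$\sigma_j$, $j\ne i$, such that, with all other data unchanged,
\[
V'(x,i)>\alpha\quad\text{for }x\notin A',\qquad
V'(x,i)<\alpha\quad\text{for }x\in\inte A' .
\]
Some $\pi^B$ with $B_i=A'$ is optimal, and every optimal $\pi^B$ satisfies
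$\inte A'\subset B_i\subset A'$ up to null sets.
\end{Theorem}

\begin{Remark}\label{alone}\rm
This behaviour is caused by switching alone. Without switching the equation is
\eqref{aux} with $q=0$, and the proofs of Lemmas \ref{exist} and \ref{ver}(ii)
still apply. If $\mu'\le\delta$, equation \eqref{flux} in the Appendix shows
that $F\exp\int m/a$ is nondecreasing. A positive value of $F$ would then make
$w$ unbounded. Hence $w$ is concave and a threshold strategy is optimal.

Now apply Theorem \ref{wild} to two regimes with the same drift and the same
discount rate. They differ only in volatility and possibly in exit rate, and
each has a threshold solution on its own. Switching between them can
nevertheless force infinitely many dividend bands.
\end{Remark}

\section{Conclusion}
Whether a regime guarantees threshold optimality is decided by Condition M,
which is computed from two linear differential equations. The hypotheses
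\eqref{ZY} are exactly what is required if switching may be arbitrarily fast.
At a given switching rate they can be replaced by a comparison of averages, and
no further weakening is possible.

The necessity is a statement about all environments and costs. A particular
model containing a violating regime may still have a threshold solution for
particular costs. We have not treated unrestricted dividend rates or the option
of bankruptcy.

\renewcommand{\theequation}{A-\arabic{equation}}
\setcounter{equation}{0}
\section*{APPENDIX}
The letter $c$ denotes constants that may change from line to line.

\subsection*{A.1 \ Proofs for Section \ref{sec3}}

\proofof{Lemma \ref{comp}}
Let $\ell(x)=\log(1+(x-x_0-1)^2)\ge0$. Then $\ell'(x_0)<0$, $\ell\to\infty$,
and $a\ell''+m\ell'\le c_1$ for some constant $c_1$. For $\varepsilon>0$, the
function $z-\varepsilon\ell$ therefore attains its maximum at some $y>x_0$.
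There $z'=\varepsilon\ell'$ and $z''\le\varepsilon\ell''$, so
$\lambda z(y)\le c+\varepsilon c_1$. Hence
$z-\varepsilon\ell\le(c+\varepsilon c_1)/\lambda$ everywhere. Let
$\varepsilon\downarrow0$. \eop

\proofof{Lemma \ref{exist}}
Let $w_s$ solve \eqref{aux} with $w_s(0)=s$. The equation is Lipschitz in
$(w,w')$, uniformly for $x$ in compact sets. So $w_s$ exists on $[0,\infty)$
and depends continuously on $s$, $f$ and $\alpha$, in $C^2$ on compact sets.
Put $u_s=w_s'$ and
\[
F_s=au_s'=\lambda w_s-qf-H(\cdot,u_s),
\]
and let $L_s\in(0,\infty]$ be the first zero of $u_s$. We need two facts.

(a) \emph{If $L=L_s<\infty$, then $F_s(L)<0$.} Clearly $F_s(L)\le0$. Suppose
that $F_s(L)=0$. Since $f'\ge0$ and $H(\cdot,0)$ is constant, for $x\le L$ we
have
\[
-a(x)u_s'(x)=F_s(L)-F_s(x)\le\lambda\int_x^Lu_s+c\,u_s(x).
\]
Thus $y(x)=u_s(x)+\int_x^Lu_s\ge0$ satisfies $-y'\le cy$ and $y(L)=0$.
Gronwall's inequality gives $y=0$ on $[0,L]$, which contradicts $u_s(0)=\beta$.

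(b) \emph{For all sufficiently negative $s$, $L_s<1$ and $F_s<0$ on
$[0,L_s]$.} Indeed, $F_s(0)\to-\infty$ as $s\to-\infty$. As long as $x\le1$ and
$u_s$ stays in $[0,\beta]$, the difference $F_s(x)-F_s(0)$ is bounded
independently of $s$. So $u_s$ decreases to $0$ before $x=1$.

By (a), the set $\Sigma=\{s:L_s<\infty\}$ is open and $L_s$ is continuous on
it. Also by (a), for $s\in\Sigma$ and $x\le L_s$,
\[
s\le w_s(x)\le w_s(L_s)\le(\bar l\alpha+q\|f\|)/\lambda .
\]
Together with (b), this shows that $s^*=\min(\mathbb R\setminus\Sigma)$ exists.
We have $u_{s^*}>0$ everywhere, so $L_s\to\infty$ as $s\uparrow s^*$. The last
display then shows that $w=w_{s^*}$ is bounded.

Uniqueness and \eqref{lip} follow from Lemma \ref{comp}, applied to
$\pm(w_1-w_2)$. In the last assertion, \eqref{lip} shows that the solutions
converge uniformly. In particular their initial values converge, and continuous
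dependence does the rest. \eop

\proofof{Lemma \ref{weights}}
(i) Let $E_\pm$ be the exponential factors in $p_\pm$. The equations for $\psi$
and $\varphi$ give
\[
ap_-'=\lambda\psi E_-,\qquad ap_+'=-\lambda\varphi E_+ .
\]
As long as $\psi>0$, the function $p_-$ increases from $p_-(0)=0$, so $\psi$
increases. Hence $p_-,p_-'>0$ on $(0,\infty)$. The function $p_+$ is nonnegative
and strictly decreasing, hence positive. Differentiating again gives
$(ap_-')'=\lambda p_-+\mu p_-'$ and $(ap_+')'=\lambda p_++(\mu-\bar l)p_+'$.
These are the formulas for $D_\pm'$. Finally, $D_-(0)=\lambda$.

(ii) Since $\kappa$ is bounded, $D_+$ has a finite limit $d$ at infinity. Since
$p_+$ is decreasing and integrable, $xp_+(x)\to0$. Hence $-ap_+'\to d$, and
$d\ge0$. If $d>0$, then $-p_+'\ge cx^{-2}$ and $p_+\ge c/x$ for large $x$, with
$c>0$. This contradicts integrability, so $d=0$.

(iii) Let $\kappa\ge\varepsilon>0$ on $[x_0,\infty)$. Then $D_+=a\varphi''E_+$
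decreases there. If it became negative, $\varphi$ would be concave and strictly
decreasing from that point on, which contradicts $\varphi>0$. Hence
$\varepsilon\int_{x_0}^\infty p_+\le D_+(x_0)$. \eop

\medskip
The next two proofs use a pair of identities. Let $w$ be any solution of
\eqref{aux} with $\tilde a\ge a$ and $\tilde l\le\bar l$ in place of $a$ and
$\bar l$. Put $u=w'$ and $F=\tilde au'$. Then $F$ is locally Lipschitz, and
almost everywhere
\begin{equation}\label{flux}
F'=\kappa u-qg-mu',\qquad m=\mu-\tilde l\,\one\{u<\alpha\}\in[\mu-\bar l,\mu].
\end{equation}
Define $Z_-=p_-F-D_-u$ and $Z_+=p_+F+D_+u$, where the weights are those of the
original $a$ and $\bar l$. Then $Z_-(0)=-\lambda\beta$. By \eqref{flux} and
Lemma \ref{weights}(i),
\begin{align}
Z_-'&=-qgp_-+\big[(\tilde a-a)p_-'+(\mu-m)p_-\big]u',\label{Zm}\\
Z_+'&=-qgp_++\big[(\tilde a-a)p_+'+(\mu-\bar l-m)p_+\big]u'.\label{Zp}
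\end{align}
The bracket in \eqref{Zm} is nonnegative and the bracket in \eqref{Zp} is
nonpositive.

\proofof{Lemma \ref{conc}}
We use the family $w_s$ from the proof of Lemma \ref{exist}, for the equation
with $\tilde a$ and $\tilde l$. The set of $s<s^*$ such that $F_s<0$ on
$[0,L_s]$ is open, and it is nonempty by (b). Suppose that it has a boundary
point $s<s^*$. Then $F_s\le0$ on $[0,L_s]$ and $F_s(x)=0$ for some $x$ in this
interval. By (a), $x<L_s$, so $t:=u_s(x)>0$.

Since $u_s'\le0$ on $[0,L_s]$, integrating \eqref{Zm} over $[0,x]$ gives
\[
-tD_-(x)=Z_-(x)\le-N_-(x).
\]
Integrating \eqref{Zp} over $[x,L_s]$ and using (a) gives
\[
0>p_+(L_s)F_s(L_s)=Z_+(L_s)\ge tD_+(x)-N_+(x).
\]
Thus \eqref{tang} holds, contrary to the hypothesis. Hence $w_s$ is concave on
$[0,L_s]$ for every $s<s^*$. Let $s\uparrow s^*$. \eop

\proofof{Lemma \ref{thr}}
The hypothesis gives $u(b)=\alpha$ and $F(b)\le0$. Here $\tilde a=a$ and
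$\tilde l=\bar l$, and $u'=0$ almost everywhere on $\{u=\alpha\}$. So
$Z_-'=-qgp_-$ on $(0,b)$ and $Z_+'=-qgp_+$ on $(b,\infty)$. Integrating the
first equation gives the first assertion. The second assertion is
$Z_+(b)\ge N_+(b)$, and it follows once we show that $Z_+(y)\ge0$ for all
$y\ge b$.

Fix $y\ge b$ and put $z=w-(w'(y)/\varphi'(y))\varphi$. Then $z$ is bounded,
$z'(y)=0$, and on $[y,\infty)$
\[
az''+(\mu-\bar l)z'-\lambda z=-qf-\bar l\alpha\le-qf(y)-\bar l\alpha .
\]
Lemma \ref{comp}, applied to $-z$, gives $\lambda z(y)\ge qf(y)+\bar l\alpha$.
Hence $z''(y)\ge0$. Since $D_+=a\varphi''E_+$, we have
$p_+a\varphi''+D_+\varphi'=0$. Therefore $Z_+(y)=p_+(y)a(y)z''(y)\ge0$. \eop

\proofof{Theorem \ref{pres}}
For $f\in\mathcal D$, the function $g$ is nonincreasing and $0\le g\le\beta$.
Hence $N_-\ge qgA_-$ and $N_+\le qgA_+$. By Lemma \ref{weights}, \eqref{tang}
would imply
\[
t(q+K_-(x))\ge qg(x)>t(q+K_+(x)),
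\]
which contradicts Condition M. So the solution is concave by Lemma \ref{conc}.
It is also bounded and increasing, with slope $\beta$ at $0$. \eop

\subsection*{A.2 \ Proofs for Section \ref{sec4}}

\proofof{Lemma \ref{ver}}
(i) Start from $0$ and iterate the map $U\mapsto(\mathcal P_if_i)_{i}$, which
preserves $\mathcal C^{\mathcal S}$. By \eqref{lip} it is a contraction with
constant $\max_iq_i/\lambda_i<1$. By Lemma \ref{exist}, the iterates converge to
a bounded nondecreasing $C^2$ solution of \eqref{sys}, and $U_i'>0$. If $U$ and
$\tilde U$ are bounded solutions for $\alpha$ and $\tilde\alpha$, Lemma
\ref{comp} gives
\[
\lambda_i\|U_i-\tilde U_i\|\le q_i\max_j\|U_j-\tilde U_j\|
+\bar l|\alpha-\tilde\alpha| .
\]
Hence $\max_j\|U_j-\tilde U_j\|\le\bar l|\alpha-\tilde\alpha|/\min_j\delta_j$.
This proves uniqueness and, with Lemma \ref{exist}, continuity in $\alpha$.

(ii) For an admissible strategy put
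\[
\Gamma_t=\bar l\,(\alpha-U'_{\xi_t}(X_t))^+-l_t(\alpha-U'_{\xi_t}(X_t))\ge0 .
\]
Let $C^c$ be the continuous part of $C$. It\^o's formula and \eqref{sys} give,
along a localizing sequence $T_n\uparrow\infty$ of bounded stopping times,
\begin{align*}
U_i(x)=\E_{(x,i)}\Big[&e^{-\Lambda_{T_n}}U_{\xi_{T_n}}(X_{T_n})
+\int_0^{T_n}e^{-\Lambda_t}(\alpha l_t+\Gamma_t)\dif t
-\int_0^{T_n}e^{-\Lambda_t}U'_{\xi_t}(X_t)\dif C^c_t\\
&-\sum_{0\le t\le T_n}e^{-\Lambda_t}
\big(U_{\xi_t}(X_t)-U_{\xi_t}(X_{t-})\big)\Big].
\end{align*}
The first term tends to $0$ because $U$ is bounded. If all $U_j'\le\beta$,
monotone convergence gives $U_i(x)\ge R_\pi(x,i)$. Under $\pi^B$, the process
$C$ is continuous and increases only when $X=0$. So, with no assumption on $U'$,
\begin{equation}\label{gap}
R_{\pi^B}(x,i)=U_i(x)-\E_{(x,i)}\int_0^\infty e^{-\Lambda_t}\Gamma_t\dif t .
\end{equation}
For $B_j=\{U_j'\le\alpha\}$ we have $\Gamma=0$. This proves (ii), and it shows
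that $V(\cdot,i)\ge U_i$ in all cases.

(iii) If $\pi^B$ is optimal, then \eqref{gap} forces $V(\cdot,i)=U_i$, and
$\Gamma=0$ almost everywhere. An immediate injection shows that
$V(y,i)-V(x,i)\le\beta(y-x)$ for $y>x$, so $U_i'\le\beta$. The expected
occupation measure of $X$ before the first switch is equivalent to Lebesgue
measure. Hence $\Gamma=0$ gives the two inclusions. \eop

\proofof{Theorem \ref{suff}}
The class $\mathcal D$ is convex and contains $0$. By Theorem \ref{pres}, all
iterates in the proof of Lemma \ref{ver}(i) have their components in
$\mathcal D$. So each $U_i$ is concave and $U_i'\le\beta$. Since $U_i$ is
bounded and $U_i'(0)>\alpha$, we have $\{U_i'\le\alpha\}=[b_i,\infty)$ with
$0<b_i<\infty$. Apply Lemma \ref{ver}(ii). \eop

\proofof{Theorem \ref{nec}}
Suppose that, along a sequence $n\to\infty$, a threshold strategy is optimal for
all costs. We show that regime $i$ satisfies Condition M. Take $\beta=1$ and fix
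$b>0$. By Lemma \ref{ver}(i) and (iii), $0<U_j'\le1$ for all $j$ and all
$\alpha\in[0,1]$.

We first choose $\alpha$ so that $b$ is a threshold in regime $i$. For fixed $n$
write $u^\alpha=U_i'$. The set of $\alpha\in[0,1]$ with $u^\alpha\le\alpha$ on
$[b,\infty)$ is closed, contains $1$ and does not contain $0$. Let $\alpha_n>0$
be its minimum. If $0<\alpha<\alpha_n$, then $u^\alpha>\alpha$ somewhere in
$[b,\infty)$. Since a threshold strategy is optimal, Lemma \ref{ver}(iii) gives
$u^\alpha\ge\alpha$ on $[0,b]$. By continuity this also holds for
$\alpha=\alpha_n$.

Let $g_n=f_i'\le1$ be computed at $\alpha=\alpha_n$. Lemma \ref{thr}, in regime
$i$, gives
\begin{equation}\label{two}
\alpha_nD_-(b)\le qA_-(b),\qquad \alpha_nD_+(b)\ge q\int_b^\infty g_np_+ .
\end{equation}

Next we show that $g_n\to1$ pointwise. Fix $r>0$ and $j\ne i$. For large $n$,
the volatility of regime $j$ equals $n$ on $[0,r]$. By \eqref{sys} and the
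bounds on $U'$, the oscillation of $n^2U_j''$ on $[0,r]$ is bounded
independently of $n$. Hence $U_j'$ is within $O(n^{-2})$ of an affine function
on $[0,r]$. It equals $1$ at $0$ and is positive at $r$, so
$\liminf_nU_j'(x)\ge1-x/r$ for $x\le r$. Since $r$ is arbitrary, $g_n\to1$.

Pass to a subsequence along which $\alpha_n\to\alpha_0$. By \eqref{two} and
Fatou's lemma, $\alpha_0D_+(b)\ge qA_+(b)$. Thus $p_+$ is integrable and
$\alpha_0>0$. Lemma \ref{weights} now gives
\[
\alpha_0(q+K_-(b))\le q\le\alpha_0(q+K_+(b)).
\]
So $K_-(b)\le K_+(b)$ for every $b>0$, and by continuity for $b=0$. \eop

\proofof{Theorem \ref{crit}}
(i) If $k$ is nonnegative and nondecreasing, then $p_+$ is integrable by Lemma
\ref{weights}(iii), and $K_-\le k\le K_+$.

Conversely, suppose that Condition M holds for all $q$. Put
\[
K=\frac{p_+A_-K_-+p_-A_+K_+}{p_+A_-+p_-A_+}.
\]
(The function $q/(q+K)$ is the index mentioned in the Introduction.) We have
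$K(0)=0$. Using $A_\pm'=\mp p_\pm$ and $(A_\pm K_\pm)'=\mp kp_\pm$, we find
\[
K'=\frac{(p_-'p_+-p_+'p_-)A_-A_+}{(p_+A_-+p_-A_+)^2}\,(K_+-K_-)\ge0 .
\]
So $K$ is nonnegative and nondecreasing, and it lies between $K_-$ and $K_+$. It
suffices to prove that $K_\pm(b)\to k(b)$ as $q\to\infty$, for every $b>0$.

Fix $0<2h<b$. For large $q$ we have $\kappa\ge q/2$, and so
$D_\pm\ge qA_\pm/2$. The definition of $D_\pm$ and the monotonicity of $p_\pm$
give, with $c$ independent of $q$,
\begin{align*}
\tfrac12qh\,A_+(b+2h)&\le\int_{b+h}^{b+2h}D_+\le c\,p_+(b+h)\le c\,A_+(b)/h,\\
\tfrac12qh\,A_-(b-2h)&\le\int_{b-2h}^{b-h}D_-\le c\,p_-(b-h)\le c\,A_-(b)/h .
\end{align*}
Hence each average $K_\pm(b)$ puts weight $O(1/q)$ outside $[b-2h,b+2h]$. Since
$k$ is bounded and continuous, $K_\pm(b)\to k(b)$.

(ii) Let $(\mu,\sigma,\delta,q)$ satisfy Condition M for $\bar l$, and let
$\tilde\sigma\ge\sigma$, $\tilde q\le q$ and $\tilde l\le\bar l$. Consider a
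two-regime model with maximal rate $\tilde l$, in which regime 1 is
$(\mu,\tilde\sigma,\delta,\tilde q)$ and regime 2 is Brownian. The first equation
of \eqref{sys} is \eqref{aux} with $\tilde\sigma$ and $\tilde l$, with the
original $q$ and $\lambda$, and with
\[
f=\big(\tilde qU_2+(q-\tilde q)U_1\big)/q .
\]
The iteration based on this form of the system is again a contraction. It
preserves $\mathcal D$ by Theorem \ref{pres}, since regime 2 satisfies Condition
M by (i). As in the proof of Theorem \ref{suff}, a threshold strategy is optimal
for all costs and every constant $\sigma_2$. By Theorem \ref{nec}, regime 1
satisfies Condition M for $\tilde l$. \eop

\proofof{Theorem \ref{wild}}
Symbols without an index refer to regime $i$. We construct marginal values
$u^*$ for regime $i$ and $v$ for all other regimes, and then read the remaining
volatilities off \eqref{sys}. Since $\kappa\ge q$, Lemma \ref{weights} shows
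that $p_+$ is integrable and $D_\pm>0$. As Condition M fails, $K_-(b)>K_+(b)$
for some $b$.

\medskip\noindent\emph{Step 1: a marginal value with zero slope at the
threshold.} For bounded continuous $g$ put
\[
\Delta_g(x)=\frac{\lambda g(0)+q\int_0^xgp_-}{D_-(x)}
-\frac{q\int_x^\infty gp_+}{D_+(x)} .
\]
This is linear in $g$. For $g\equiv1$ it equals $q/(q+K_-)-q/(q+K_+)$, which is
negative at $b$. By dominated convergence there are $L>b$ and a smooth
$g_0:[0,\infty)\to[0,1]$ such that $g_0'<0$ on $[0,L)$, $g_0=0$ on $[L,\infty)$,
and $\Delta_{g_0}(b)<0$. Note that $\Delta_{g_0}>0$ at $0$ and on $[L,\infty)$.

Let $g_1$ be smooth and nonincreasing, with $g_1(0)=1$ and $g_1=0$ on
$[h,\infty)$. For small $h<L$ we have $\Delta_{g_1}>0$ everywhere. Indeed, on
$[0,h]$ the first term is at least $\lambda/D_-(h)$ and the second is $O(h)$,
and beyond $h$ the second term vanishes. Put
\[
g=g_0+g_1\max_{[0,L]}\big(-\Delta_{g_0}/\Delta_{g_1}\big),\qquad
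\beta=g(0),\qquad f(x)=\int_0^xg .
\]
Then $g'<0$ on $[0,L)$, $\Delta_g\ge0$ everywhere, and $\Delta_g(x_0)=0$ for
some $x_0\in(0,L)$.

Since $\Delta_g=N_-/D_--N_+/D_+$, Lemma \ref{conc} shows that $w=\mathcal Pf$ is
concave for every $\alpha$. The continuous function $\alpha\mapsto u(x_0)-\alpha$
is positive at $0$ and nonpositive at $\beta$. Fix $\alpha>0$ with
$u(x_0)=\alpha$. By Lemma \ref{thr}, at $x_0$,
\[
0=\Delta_g\ge-F\,(p_-/D_-+p_+/D_+)\ge0 .
\]
Hence $F(x_0)=0$.

On any interval where $u$ is constant, \eqref{flux} gives $\kappa u=qg$. Since
$\kappa\ge q$ and $g<\beta$ on $(0,\infty)$, it follows that $u<\beta$ on
$(0,\infty)$. In particular $\alpha<\beta$, and these are the costs in the
theorem. It also follows that the compact interval $\{u=\alpha\}$, which may be
a single point, lies in $(0,L)$.

Put $\theta=u-\alpha$. On each side of $x_0$, \eqref{flux} is a linear equation
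with smooth coefficients, so $\theta$ is smooth on $[0,x_0]$ and on
$[x_0,\infty)$. Since $u'(x_0)=0$, the derivative $F'$ is continuous at $x_0$.
As $F\le0=F(x_0)$, we get $F'(x_0)=0$, and then
$0\ge F''(x_0+)=\alpha\kappa'(x_0)-qg'(x_0)$. Therefore
\begin{equation}\label{flat}
\alpha\kappa(x_0)=qg(x_0),\qquad \kappa'(x_0)<0,\qquad
|\theta^{(j)}(x)|\le c|x-x_0|^{3-j}
\end{equation}
for $j=0,1,2$ and $x$ near $x_0$.

\medskip\noindent\emph{Step 2: inserting the set $A$.} Write
$\vartheta^-=\max(-\vartheta,0)$, and define
\[
q\,\mathcal T\vartheta=\kappa(\alpha+\vartheta)-(a\vartheta')'-\mu\vartheta'
-\bar l(\vartheta^-)' .
\]
Equation \eqref{flux} reads $\mathcal T\theta=g$. We change $\theta$ while
keeping the derivative of $\mathcal T\theta$ negative.

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$, and zero
exactly on $[2,\infty)$. Put $\chi_n(x)=\chi(-n^{-1}\log|x-x_0|)$, with
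$\chi_n(x_0)=0$. Then $\chi_n=1$ for $|x-x_0|\ge e^{-n}$, and $\chi_n=0$ exactly
for $|x-x_0|\le e^{-2n}$. Moreover
$|\chi_n^{(j)}(x)|\le cn^{-1}|x-x_0|^{-j}$ for $j=1,2,3$. We have
\[
q\,\mathcal T(\chi_n\theta)=\alpha\kappa+\chi_n(qg-\alpha\kappa)
-2a\chi_n'\theta'-(a\chi_n')'\theta-\chi_n'(\mu\theta+\bar l\theta^-).
\]
Differentiating and using \eqref{flat} gives, uniformly for $|x-x_0|\le e^{-n}$,
\[
q\,(\mathcal T(\chi_n\theta))'=\chi_nqg'+(1-\chi_n)\alpha\kappa'+O(1/n).
\]
This is negative for large $n$, because $g'(x_0)<0$ and $\kappa'(x_0)<0$. Fix
such an $n$, with $[x_0-e^{-n},x_0+e^{-n}]\subset(0,L)$. The function
$\chi_n\theta$ and its negative part are smooth. It vanishes on a compact
interval $I\subset(0,L)$ of positive length, is positive to the left of $I$, and
is negative to the right of $I$.

The boundary of $A$ is compact, so there is an increasing affine image $A'$ with
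$\partial A'\subset\inte I$. Points to the left of $I$ then lie outside $A'$, and
points to the right of $I$ lie in $\inte A'$. Choose an open interval $J$ with
$\bar J\subset(0,L)$ that contains $I$ and $[x_0-e^{-n},x_0+e^{-n}]$. Every open
set is the positivity set of a nonnegative smooth function. Let $\omega_1$ and
$\omega_2$ be such functions for $J\setminus A'$ and $J\cap\inte A'$. Put
\[
\hat\theta=\chi_n\theta+\varepsilon(\omega_1-\omega_2),\qquad
\hat u=\alpha+\hat\theta,\qquad \hat g=\mathcal T\hat\theta .
\]
Then $\hat\theta>0$ outside $A'$, $\hat\theta<0$ on $\inte A'$, and
$\hat\theta=0$ on $\partial A'$. Also
$\hat\theta^-=\chi_n\theta^-+\varepsilon\omega_2$. So
$\hat g-\mathcal T(\chi_n\theta)$ is $\varepsilon$ times a fixed smooth function
supported in $\bar J$. Fix $\varepsilon>0$ so small that $\hat g'<0$ on $[0,L)$
and $\hat u\le\beta$. Outside $J$ we have $\hat u=u$ and $\hat g=g$.

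\medskip\noindent\emph{Step 3: adding a slowly decaying tail to $\hat g$.}
Choose $\sup J<x_1<x_2<x_3<L$, so that $\hat u\le u(x_1)<\alpha$ on
$[x_1,\infty)$. Let $\rho$ be a smooth probability density supported in
$[x_2,x_3]$. For $\eta>0$ let $\tau_\eta$ be the probability density proportional
to $(1+x)^{-1-\eta}\int_0^x\rho$. As $\eta\downarrow0$, both $\tau_\eta$ and
$\tau_\eta'$ tend to $0$ uniformly.

Let $Y$ be the diffusion with drift $\mu-\bar l$ and volatility $\sigma$ on
$[x_1,\infty)$, reflected at $x_1$. For bounded continuous $\phi$, the resolvent
$\mathcal G\phi(x)=q\,\E_x\int_0^\infty e^{-\lambda t}\phi(Y_t)\dif t$ is the
bounded $C^2$ solution of
\[
az''+(\mu-\bar l)z'-\lambda z+q\phi=0,\qquad z'(x_1)=0
\]
\citep[Chapter II]{BS}. Given $M>0$, put
\[
\gamma=M\tau_\eta-\nu\rho,\qquad \phi(x)=\int_0^x\gamma,\qquad
z=\mathcal G\phi,
\]
where the number $\nu$ is chosen so that $z(x_1)=0$. This is possible because
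$\mathcal G(\int_0^\cdot\rho)(x_1)>0$. For fixed $M$, dominated convergence gives
$\nu\to0$ as $\eta\downarrow0$. Hence $\gamma$ and $\gamma'$ tend to $0$
uniformly.

On $[x_1,x_2]$ we have $\phi=0$, and $z(x_1)=z'(x_1)=0$, so $z=0$ there. Extend
$z$ by zero to $[0,x_1]$. Differentiating the equation gives
\[
(az'')'+(\mu-\bar l)z''-\kappa z'+q\gamma=0 .
\]
This implies $\|z'\|\le\|\gamma\|$. Indeed, $z'(x_1)=0$, and
$\liminf_{x\to\infty}z'\le0$ because $z$ is bounded. So if $z'$ exceeded
$\|\gamma\|$, it would have an interior local maximum above $\|\gamma\|$. At that
point $\kappa z'\le q\gamma$, which contradicts $\kappa\ge q$. The same argument
applies to $-z'$.

Put $u^*=\hat u+z'$, $v=\hat g+\gamma$ and $\bar v(x)=\int_x^\infty v$. For fixed
$M$ and small $\eta$ we have $u^*<\alpha$ on $[x_1,\infty)$. Thus $u^*-\alpha$
has the same sign as $\hat\theta$ everywhere, and
\[
\mathcal T(u^*-\alpha)=v,\qquad u^*\le\beta,\qquad u^*(0)=v(0)=\beta .
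\]
For small $\eta$ we also have $v'<0$ on $[0,\infty)$, because $\gamma'$ is small
on $[x_2,x_3]$ and negative beyond $x_3$. Since $v\to0$ at infinity, $v>0$.

Finally, for any $\varepsilon_0>0$ we can take $M$ large and then $\eta$ small
so that
\begin{equation}\label{slow}
(1+x)v+(1+x)^2|v'|\le\varepsilon_0\bar v\qquad\text{on }[0,\infty).
\end{equation}
Indeed, once $\eta$ is small, on $[0,L]$ the left side is bounded independently
of $M$ while $\bar v\ge M/2$. On $[L,\infty)$ the function $v$ is a multiple of
$(1+x)^{-1-\eta}$, and the left side equals $\eta(2+\eta)\bar v$.

\medskip\noindent\emph{Step 4: the other volatilities.} Write
$H_j^0=H_j-\bar l\alpha$, so that $|H_j^0(x,p)|\le c(1+x)|p|$. Take
$\varepsilon_0$ so small that \eqref{slow} implies
\begin{equation}\label{small}
a|v'|+|H^0(x,v)|\le\delta\bar v,\qquad
|H_j^0(x,v)|\le\tfrac12\delta_j\bar v\quad(j\ne i).
\end{equation}
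Put $f^*=-\bar v$. The primitives of $u^*$ are bounded, since $w$ and $z$ are.
Because $\mathcal T(u^*-\alpha)=v$, one of these primitives, $w^*$, satisfies
\[
a(w^*)''+H^0(x,(w^*)')-\lambda w^*+qf^*=0 .
\]
Since $f^*\le0$, Lemma \ref{comp} gives $w^*\le0$. If $w^*$ is replaced by $f^*$,
the left side becomes $av'+H^0(x,v)+\delta\bar v$, which is nonnegative by
\eqref{small}. Lemma \ref{comp}, applied to $f^*-w^*$, therefore gives
$f^*\le w^*$.

For $j\ne i$ define
\[
F_j=\delta_jf^*+q_{ji}(f^*-w^*)-H_j^0(x,v),\qquad \sigma_j=\sqrt{2F_j/v'} .
\]
By \eqref{small} and $f^*\le w^*\le0$, we have
$-c\bar v\le F_j\le-\frac12\delta_j\bar v$. Hence $\sigma_j$ is positive and
locally Lipschitz. It grows at most linearly, because $\bar v/|v'|$ is a multiple
of $(1+x)^2$ on $[L,\infty)$.

The matrix $\operatorname{diag}(\delta_j)-Q$ is strictly diagonally dominant. So
there are constants $y_j$ with $\delta_jy_j-\sum_rq_{jr}y_r=\bar l\alpha$ for all
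$j$. Put
\[
U_i=y_i+w^*,\qquad U_j=y_j+f^*\quad(j\ne i).
\]
Substitution shows that $U$ is a bounded $C^2$ solution of \eqref{sys}. Moreover
$U_i'=u^*\le\beta$ and $U_j'=v\le\beta$. The theorem now follows from Lemma
\ref{ver}(ii) and (iii) and the sign of $u^*-\alpha$. \eop

\end{document}
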